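# Optimal Teaching Rates for Inverse Reinforcement Learners with Polynomial Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly a teacher can bring a sequential MCE-IRL learner within $\epsilon$ of an expert's value. Kamalaruban et al. (2019) obtained $O(\log\frac1\epsilon)$ demonstrations under a richness condition, and also experimented with a quadratic reward model. We show that the best possible rate for this quadratic learner is $\Theta(\log\log\frac1\epsilon)$, and we find the best possible leading constant. For reward models of degree $k\ge3$, the best possible rate is $\log_{k-1}\log\log\frac1\epsilon+O(1)$. The lower bounds hold in every non-trivial finite MDP. The upper bounds need no richness and allow any constant learning rate. They are attained in fixed deterministic environments, including large random ones, where the teacher chooses only the order of the tasks. In these environments, random order needs $\Omega(1/(\epsilon\log\frac1\epsilon))$ demonstrations in expectation to teach the quadratic learner. Task order alone can therefore give a doubly exponential speed-up.

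## 1 Introduction

An inverse reinforcement learning (IRL) agent fits a reward function to demonstrations and acts on the result. If it processes demonstrations one at a time, a teacher can try to accelerate it by choosing their order.

Kamalaruban et al. (2019) formalized this problem for a sequential Maximum Causal Entropy (MCE) IRL learner. Their omniscient teacher reaches accuracy $\epsilon$ with $O(\log\frac1\epsilon)$ demonstrations. The guarantee assumes a reward model that is Lipschitz in its parameter. It also assumes *richness*: at every step, some demonstration gives a gradient that points at the target, up to an error polynomially small in $\epsilon$. Yengera et al. (2021) proved the same rate for a simpler teacher, again under richness.

Two questions remain. Is $\log\frac1\epsilon$ the limit of what a teacher can do? And can a teacher improve the rate at all when it has only finitely many demonstrations, one per task?

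The answers depend on the reward model. Besides the linear model, Kamalaruban et al. suggest polynomial models, and in their Section 6.2 they experiment with
$$R_\lambda(s)=\langle a,\phi(s)\rangle+\langle b,\phi(s)\rangle^2,\qquad \lambda=(a,b).$$
They use the second term for its expressive power. We show that it also changes how fast the learner can be taught.

### 1.1 Overview of Our Approach

We work with deterministic environments in which each task is a choice between two lanes. The table gives the best teaching time that such an environment can have.

| Reward model | Number of demonstrations |
|---|---|
| Linear or globally Lipschitz | $\Omega(1/\epsilon)$ |
| Quadratic | $\Theta(\log\log\frac1\epsilon)$ |
| Degree $k\ge3$ | $\log_{k-1}\log\log\frac1\epsilon+O(1)$ |

The first row is an elementary baseline. The other two are our main result (Theorems 1 and 2). Theorem 3 shows that random order is far slower.

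Our teacher alternates between two correct demonstrations. Each makes the learner overshoot the target direction and fail the other task. Like pushes on a swing, these corrections build up the norm of $b$, which sets the learner's confidence. When the norm is large enough, a fixed sequence of tasks turns $b$ towards the target.

The main difficulty is the last stage. An environment with many tasks offers many possible moves, but its set of correct directions is narrow, typically much narrower than the precision of any single move. We show that a fixed finite collection of tasks, each specified only approximately, can aim with unlimited precision.

## 2 Problem Setup

### 2.1 Environment

We consider finite MDPs with discount $\gamma\in(0,1)$, initial distribution $P_0$, true reward $R^E$ and optimal expert policy $\pi^E$.

A *two-lane environment* has initial states $s_1,\dots,s_n$, called tasks, with $p_i:=P_0(s_i)>0$. The two actions at $s_i$ lead into two lanes of $H$ cells each. Inside a lane both actions move one cell forward, and all lanes end in an absorbing state. Rewards depend only on the state. Cells have features in $\mathbb R^d$ with $d\ge2$, and the other states have feature $0$. In task $i$ the expert takes the better lane, whose discounted true reward is larger by $g_i>0$.

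### 2.2 Interaction between Learner and Teacher

The learner is that of Kamalaruban et al. (2019, Algorithm 2). It holds a parameter $\lambda_t$ and follows the soft Bellman policy $\pi_{\lambda_t}$ of the reward $R_{\lambda_t}$ (Ziebart, 2010). The teacher picks an initial state $s$ and an expert trajectory $\xi$ from it. The learner then sets
$$\lambda_{t+1}=\lambda_t-\eta\sum_{x}\big(\rho^{\pi_{\lambda_t},s}(x)-\rho^\xi(x)\big)\nabla_\lambda R_{\lambda_t}(x). \tag{1}$$
Here $x$ ranges over state-action pairs, and $\rho$ is the normalized discounted occupancy measure. The learning rate $\eta>0$ is constant. The original algorithm also projects onto a sufficiently large ball, whose radius we take to be infinite.

### 2.3 Teaching Objective

Let $\nu^\pi$ be the expected discounted true reward of $\pi$, and let $\mathrm{err}(\lambda)=\nu^{\pi^E}-\nu^{\pi_\lambda}$. The teaching time $T^*(\epsilon)$ is the least number of demonstrations that achieves $\mathrm{err}\le\epsilon$.

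Asymptotic statements refer to $\epsilon\to0$. Positive constants $c,C$ may change between lines. They may depend on the environment, the learner and $\lambda_1$, but not on $\epsilon$.

## 3 Omniscient Teaching Setting

### 3.1 Learner Model

For $k\ge2$, the *degree-$k$ learner* uses
$$R_\lambda(s)=\sum_{j=1}^k\langle\lambda^{(j)},\phi(s)\rangle^j,\qquad \lambda^{(j)}\in\mathbb R^d .$$
The case $k=2$ is the quadratic learner above. We write $\lambda=(a,b)$, where $b=\lambda^{(k)}$ and $a$ collects the lower blocks. The learner's *direction* is $b/\|b\|$.

Let $z_i(\lambda)$ be the discounted $R_\lambda$-reward of the expert's lane in task $i$, minus that of the other lane. Put $\sigma(y)=1/(1+e^{-y})$ and $h=\eta(1-\gamma)$. The entropy terms of the two lanes cancel, so the learner takes the expert's lane with probability $\sigma(z_i(\lambda))$. Hence the update after task $i$ and the error are
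$$\lambda^+=\lambda+h\,\sigma(-z_i(\lambda))\,\nabla z_i(\lambda),\qquad \mathrm{err}(\lambda)=\sum_i p_i\,g_i\,\sigma(-z_i(\lambda)). \tag{2}$$

**Tasks as polynomials.** We identify task $i$ with $z_i$. It lies in the finite-dimensional space $\mathcal Z$ of sums $z=\sum_{j=1}^k z^{(j)}(\lambda^{(j)})$, where $z^{(j)}$ is a homogeneous polynomial of degree $j$. We call $q=z^{(k)}$ the *top form* of $z$, and call $z$ *pure* if $z=q$. The *size* of a task is the norm
$$|z|=h\max_j\max_{\|x\|=1}\|\nabla z^{(j)}(x)\|.$$

**Learnability.** Our upper bounds assume that the top-degree term can explain the expert's choices:

> **(A)** There is a unit vector $\theta^*$ with $q_i(\theta^*)>0$ for every task $i$.

This holds if $R^E(s)=\langle\theta^*,\phi(s)\rangle^k$. For $k=2$, it is necessary for any rate $o(\log\frac1\epsilon)$, by Proposition 1 below. We write
$$\mathcal Z_\beta=\{z\in\mathcal Z:\ |z|<\beta,\ q(\theta^*)>0\}.$$

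### 3.2 Omniscient Teacher

The next section and Appendix A supply the tasks and the spherical cap $D$ used below. For $k=2$, the vectors $b$ and $-b$ are interchangeable.

> **Algorithm 1: SwingTeacher**
>
> 1. Repeat a warm-up task until $\|b\|$ is large, $\|a\|\le\|b\|$, and the direction lies in $D$.
> 2. Repeat a fixed pair of tasks until $\|b\|^k\ge C\log\frac1\epsilon$.
> 3. Show a fixed finishing sequence.

Only the number of repetitions in stage 2 depends on $\epsilon$.

## 4 Omniscient Teaching Setting: Analysis

Fix $d,k,\eta,\gamma,\theta^*$ and numbers $0<\beta_0<\beta<1$. If $k\ge3$, also fix an initial parameter $\lambda_1=(a_1,b_1)$ with $b_1\notin\mathbb R\theta^*$. Proofs for this section are in Appendix A.

### 4.1 Growth of the Parameter

For a top form $q$ and a unit vector $\theta$, define
$$G_q(\theta)=\begin{cases}\theta+h\nabla q(\theta),&k=2,\\ h\nabla q(\theta),&k\ge3,\end{cases}\qquad F_q(\theta)=\frac{G_q(\theta)}{\|G_q(\theta)\|}.$$
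A task with top form $q$ is a *push* at $\theta$ if:

- $q(\theta)<0$, so that a confident learner with direction $\theta$ fails the task;
- $G_q(\theta)\ne0$, and $\|G_q(\theta)\|>1$ when $k=2$;
- the derivative of $F_q$ at $\theta$, as a map of the sphere, is invertible and has norm less than $1$.

These conditions are open in $(q,\theta)$. The first lemma says that $F_q$ describes the learner's response to a push.

**Lemma 1.** *Let $(z,\theta)$ range over a compact set on which $z$ is a push at $\theta$. Suppose $b=r\theta$ and $\|a\|\le r$. After $z$ is shown, uniformly as $r\to\infty$,*
$$b^+=r^{k-1}\big(G_q(\theta)+o(1)\big).$$
*For large $r$ we also have $\|b^+\|\ge r+cr^{k-1}$ and $\|a^+\|\le\|b^+\|$.*

Next we construct the swing from small tasks that agree with $\theta^*$.

**Lemma 2.** *There are unit vectors $\theta_0,\theta_1$ with $\langle\theta_0,\theta^*\rangle>0$, and pure tasks $q_1,q_2,q_3\in\mathcal Z_\beta$ that act as pushes*
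$$\theta_0\xrightarrow{q_1}\theta_1,\qquad\theta_1\xrightarrow{q_2}\theta_0,\qquad\theta_1\xrightarrow{q_3}\theta^*.$$
*If $k=2$, the first two pushes satisfy $\|G\|^2>1+\beta_0^2$. If $k\ge3$, then $\langle\theta_0,b_1\rangle>0$.*

### 4.2 Convergence to the Direction $\theta^*$

Let $D$ be a closed spherical cap. A finite sequence $w$ of tasks is *valid on $D$* if, from every $\theta\in D$, each task is a push at the direction produced by the preceding maps $F_q$. We write $F_w$ for the composed map.

A *cycle* is a valid pair $w$ with $F_w(D)\subset\operatorname{int}D$. For $k=2$ we also require that both of its pushes satisfy $\|G\|^2>1+\beta_0^2$, from every $\theta\in D$.

**Lemma 3.** *There are a cap $D$ centered at $\theta_0$, a compact set $\mathcal C$ of cycles, and finitely many open balls in $\mathcal Z_\beta$ centered at pure tasks, with the following property. Every environment with a task in each ball contains a cycle from $\mathcal C$. Moreover, for every open neighborhood $V$ of $\theta^*$, some sequence $w$ of its tasks is valid on $D$ and has $F_w(D)\subset V$.*

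The balls do not depend on $V$. The environment may therefore contain any number of further tasks, however narrow they make the set of correct directions.

### 4.3 Convergence to the Policy $\pi^E$

**Theorem 1.** *There are finitely many open balls in $\mathcal Z_\beta$, centered at pure tasks, such that the following holds in every two-lane environment that satisfies (A) with $\theta^*$ and has a task in each ball.*

1. *If $k=2$, then for every $\lambda_1$ with $b_1\ne0$,*
$$T^*(\epsilon)\le\frac{\log\log(1/\epsilon)}{\log(1+\beta_0^2)}+O(1).$$
2. *If $k\ge3$, then for the fixed $\lambda_1$,*
$$T^*(\epsilon)\le\frac{\log\log\log(1/\epsilon)}{\log(k-1)}+O(1).$$

The condition $b_1\ne0$ is needed because (2) never moves $b$ away from $0$. The required tasks also arise without being designed.

**Corollary 1.** *Let $H\ge\dim\mathcal Z$ and $R^E(s)=\langle\theta^*,\phi(s)\rangle^k$. Generate $n$ tasks by drawing all cell features independently and uniformly from the unit ball. If $\beta$ is small enough, Theorem 1 applies with probability at least $1-Ce^{-cn}$, where $c,C$ do not depend on $n$.*

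## 5 Lower Bounds

Proofs for this section are in Appendix B.

### 5.1 Arbitrary Teachers

**Theorem 2.**

1. *Consider any finite MDP in which some policy has suboptimal value, and any differentiable reward model with $\|\nabla_\lambda R_\lambda\|\le C(1+\|\lambda\|)^{k-1}$. If $k=2$, then $T^*(\epsilon)=\Omega(\log\log\frac1\epsilon)$. If $k\ge3$, then*
$$T^*(\epsilon)\ge\frac{\log\log\log(1/\epsilon)}{\log(k-1)}-O(1).$$
2. *For the quadratic learner in a two-lane environment whose tasks have size at most $\beta$,*
$$T^*(\epsilon)\ge\frac{\log\log(1/\epsilon)}{\log(1+\beta^2)}-O(1).$$

Part 1 covers every polynomial reward model. It allows stochastic transitions and a teacher who selects among the expert's trajectories. For $k\ge3$, Theorem 1 is thus optimal up to an additive constant. For $k=2$, its leading constant approaches that of part 2 as $\beta_0\to\beta$.

The non-linearity, assumption (A), and the learner's repeated failures are all needed.

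**Proposition 1.** *In any two-lane environment:*

1. *If $\nabla_\lambda R_\lambda$ is bounded, then $T^*(\epsilon)=\Omega(1/\epsilon)$.*
2. *If $k=2$ and (A) fails, then $T^*(\epsilon)=\Omega(\log\frac1\epsilon)$.*
3. *If $k=2$, every curriculum with $\mathrm{err}(\lambda_{T+1})\le\epsilon$ has $\sum_{t\le T}\mathrm{err}(\lambda_t)\ge c\log\log\frac1\epsilon-C$.*

By part 3, a teacher with the optimal rate must keep the error above a constant for a constant fraction of the lesson.

### 5.2 Agnostic and Blackbox Teachers

Kamalaruban et al. also consider two teachers that do not use the learner's dynamics. **Agnostic** draws tasks independently from $P_0$. **BboxTeacher** shows the task with the largest value gap, which here is $g_i\sigma(-z_i)$. We let it observe the learner's current policy exactly.

**Theorem 3.** *Let $k=2$.*

1. *Take any environment of Theorem 1 and any $\lambda_1$ with $b_1\ne0$. There is $p>0$ such that, with probability at least $p$, Agnostic needs at least $c/(\epsilon\log\frac1\epsilon)$ demonstrations for all small $\epsilon$. For $\lambda_1=(0,r\theta^*)$, one can take $p\to1$ as $r\to\infty$.*
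2. *Some environment of Theorem 1 has a task $0$ with the following property. From every $\lambda_1$, we have $\mathrm{err}(\lambda_t)=\Omega(1/(t\log t))$ under BboxTeacher. The same holds for every infinite curriculum that shows task $0$ at least $\sqrt t$ times before step $t$, for all large $t$.*

Part 2 covers cyclic orders, reshuffling in every epoch, and Agnostic with probability one. Its constant may depend on the curriculum. Each of these teachers needs $\Omega(1/(\epsilon\log\frac1\epsilon))$ demonstrations where $O(\log\log\frac1\epsilon)$ suffice.

## 6 Related Work

**Teaching IRL learners.** Cakmak and Lopes (2012) and Brown and Niekum (2019) study batch teaching. The closest works to ours are Kamalaruban et al. (2019), whose learner and objective we use, and Yengera et al. (2021). Their conditional $O(\log\frac1\epsilon)$ bounds are the best published rates we know for this setting. Zayanov et al. (2024) study teaching with limited feedback.

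**Algorithmic teaching and curricula.** Liu et al. (2017) introduced iterative teaching of gradient learners, and Liu et al. (2021) let the teacher synthesize labels. Our teacher can only reorder a finite, correctly labeled pool. Lessard et al. (2019) showed that optimal teaching of a least-squares learner can take detours and greatly outperform greedy teaching. Abbe et al. (2023) prove advantages of curricula for learning parities, measured in the dimension rather than the accuracy.

**Gradient descent on separable data.** Update (2) is a gradient step on a logistic loss. With a constant step size, stochastic gradient descent on linear models has loss of order $1/t$ (Nacson et al., 2019). Lyu and Li (2020) prove the rate $1/(t\log t)$ for full-batch descent on $2$-homogeneous models. Our proof of Theorem 3(1) adapts their normalized-margin argument. Faster rates are known when the optimizer uses large steps (Wu et al., 2024), increasing steps (Kale et al., 2026), or rescaled weights (Wang et al., 2024). Here the optimizer is fixed, and its step size may be arbitrarily small.

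**Tools.** That orthogonal gradient steps increase the norm is familiar from scale-invariant networks (Arora et al., 2019). The covering argument in Lemma 3 comes from iterated function systems (Hutchinson, 1981), and its stability under perturbation is the idea behind blenders (Bonatti and Díaz, 1996).

## 7 Conclusions

We determined how far the logarithmic teaching rate can be improved for polynomial reward models. The limit is two logarithms in degree two and three logarithms in every higher degree. Both limits are reached by reordering finitely many deterministic demonstrations.

Our results are asymptotic in $\epsilon$. The additive constants, and the number of tasks needed in Corollary 1, may be very large. We have not determined the rate of the greedy omniscient teacher of Kamalaruban et al. in these environments. It also remains open whether the quadratic learner can be taught in $O(\log\frac1\epsilon)$ steps in random environments that need its linear term.

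## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

Since $\|a\|\le r$, we have $z(\lambda)=r^kq(\theta)+O(r^{k-1})\to-\infty$ uniformly. Hence $\sigma(-z(\lambda))\to1$, and (2) gives
$$b^+=r\theta+(1-o(1))\,h\,r^{k-1}\nabla q(\theta)=r^{k-1}\big(G_q(\theta)+o(1)\big).$$
The second condition on a push and compactness give $\|b^+\|\ge r+cr^{k-1}$ for large $r$. The lower blocks move by $O(r^{k-2})$, so $\|a^+\|\le\|b^+\|$ for large $r$. ∎

### A.2 Proof of Lemma 2

**The case $k=2$.** Choose a unit vector $e\perp\theta^*$ and an angle $\varphi\in(0,\pi/8)$ with $\beta_0<\tan2\varphi<\beta$. Set
$$\theta_0=\cos\varphi\;\theta^*+\sin\varphi\;e,\qquad\theta_1=\cos\varphi\;\theta^*-\sin\varphi\;e.$$
Let $\theta\to\theta'$ be one of the three required moves. Write $\theta'=\cos\psi\;\theta+\sin\psi\;u$ with a unit vector $u\perp\theta$, where $\psi=2\varphi$ for the first two moves and $\psi=\varphi$ for the third. In each case $\langle\theta,\theta^*\rangle=\cos\varphi$ and $\langle u,\theta^*\rangle=\sin\varphi$.

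With $m=\tan\psi<1$ and a small $\zeta>0$, define
$$A=I+m(\theta u^\top+u\theta^\top),\qquad q(x)=\frac1{2h}\,x^\top\big((1-\zeta)A-I\big)x.$$
Then $G_q(x)=(1-\zeta)Ax$. Consequently
$$F_q(\theta)=\theta',\qquad q(\theta)=-\frac{\zeta}{2h}<0,\qquad\|G_q(\theta)\|^2=(1-\zeta)^2(1+m^2).$$
The derivative of $F_q$ at $\theta$ scales the tangent direction $u$ by $(1-m^2)/(1+m^2)$. It scales directions orthogonal to both $\theta$ and $u$ by $(1+m^2)^{-1/2}$. The two images are orthogonal, so the derivative is invertible with norm less than $1$.

As $\zeta\to0$, we have $|q|\to m<\beta$ and $q(\theta^*)\to(m/h)\cos\varphi\sin\varphi>0$. All requirements therefore hold for small $\zeta$.

**The case $k\ge3$.** Let $\theta_0$ be the unit bisector of $\theta^*$ and $b_1/\|b_1\|$, and let $\theta_1=-\theta_0$. Then $\theta_0$ has positive inner product with both $\theta^*$ and $b_1$. Each required move $\theta\to\theta'$ has $\langle\theta,\theta'\rangle<0$ and $\theta\notin\mathbb R\theta^*$.

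Let $P$ and $P'$ be the orthogonal projections onto $\theta^\perp$ and $\theta'^\perp$, and define
$$q(x)=\frac{\langle\theta',x\rangle^k}{k\langle\theta',\theta\rangle^{k-1}}+\frac14\langle\theta,x\rangle^{k-2}\|Px\|^2+M\langle P\theta^*,x\rangle^k.$$
Since $P\theta^*\ne0$, a large $M$ gives $q(\theta^*)>0$. The last term vanishes at $\theta$ together with its first two derivatives. Hence
$$q(\theta)=\langle\theta,\theta'\rangle/k<0,\qquad\nabla q(\theta)=\theta',\qquad\nabla^2q(\theta)\in\tfrac12P+\mathbb R\,\theta'\theta'^\top.$$
So $F_q(\theta)=\theta'$, and the derivative of $F_q$ sends $y\perp\theta$ to $\frac12P'y$. This map has norm at most $\frac12$. It is injective because $\theta'\notin\theta^\perp$. Finally, multiplying $q$ by a small positive number leaves $F_q$ unchanged and gives $|q|<\beta$. ∎

### A.3 Proof of Lemma 3

By Lemma 2 and continuity, there is a small cap $D$ around $\theta_0$ on which $(q_1,q_2)$ is a cycle and $(q_1,q_3)$ is valid. We take $D$ inside the open hemisphere around $\theta^*$. Since $D$ is compact, being valid and being a cycle are open conditions on a pair. Since $D$ is also geodesically convex, every valid pair is a strict contraction on it.

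**Choice of the balls.** The affine map $q\mapsto G_q(\theta_1)$ is onto $\mathbb R^d$, as the forms $\langle y,x\rangle\langle\theta_1,x\rangle^{k-1}$ show, and so it is an open map. Hence there is a closed cap $D_0\subset D$ around $\theta_0$, of positive radius, such that every $u\in D_0$ equals $F_{w_u}(\theta_0)$ for some cycle $w_u$ of pure tasks in $\mathcal Z_\beta$.

The derivative of $F_{w_u}$ at $\theta_0$ is invertible. By the implicit function theorem, there are an open neighborhood $V_u$ of $u$ and a product $W_u$ of two open balls centered at $w_u$ such that
$$V_u\subset F_w(D_0)\qquad\text{for all }w\in W_u.$$
Shrink the balls so that $\overline{W_u}$ consists of cycles with tasks in $\mathcal Z_\beta$. Finitely many sets $V_{u_1},\dots,V_{u_N}$ cover $D_0$. Put $\mathcal C=\bigcup_j\overline{W_{u_j}}$.

In the same way, there is a product $W_*$ of two balls in $\mathcal Z_\beta$ centered at $(q_1,q_3)$ such that every $w\in W_*$ is valid on $D$ and has $\theta^*\in F_w(D_0)$. The required balls are the factors of $W_{u_1},\dots,W_{u_N},W_*$.

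**Aiming.** An environment with a task in each ball contains cycles $w_1,\dots,w_N\in\mathcal C$ and a valid pair $w_*$ such that
$$D_0\subset\bigcup_jF_{w_j}(D_0),\qquad\theta^*\in F_{w_*}(D_0).$$
Take successive preimages of $\theta^*$ in $D_0$. For every $J$, this gives indices $j_1,\dots,j_J$ with
$$\theta^*\in F_{w_*}\circ F_{w_{j_1}}\circ\dots\circ F_{w_{j_J}}(D).$$
The corresponding sequence is valid on $D$, because cycles map $D$ into itself. The $N$ cycles are strict contractions, so the diameter of this image tends to $0$ as $J\to\infty$. For large $J$ the image lies in $V$. ∎

### A.4 Proof of Theorem 1

We use the balls of Lemma 3 and add balls for the warm-up. Write $r=\|b\|$ and
$$\mathcal U=\{\lambda:\ r\ge r_0,\ \|a\|\le r,\ b/r\in D\}.$$

**Stage 2.** By Lemma 1 and the compactness of $\mathcal C$, we can fix $r_0$ so that every cycle in $\mathcal C$ maps $\mathcal U$ into itself under the exact update (2). We can also arrange the following growth at each step.

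- If $k=2$, then $r^2$ is multiplied by at least $1+\beta_0^2$.
- If $k\ge3$, then $r^+\ge cr^{k-1}$. So $\tilde r=c^{1/(k-2)}r$ satisfies $\tilde r^+\ge\tilde r^{\,k-1}$, and we take $r_0$ large enough that $\log\tilde r\ge1$.

After $t$ steps of stage 2, we therefore have
$$r^2\ge r_0^2(1+\beta_0^2)^t\quad(k=2),\qquad\log r\ge(k-1)^t-C\quad(k\ge3). \tag{3}$$

**Stage 1 for $k\ge3$.** For small $c>0$, the pure task $c\langle\theta_0,b\rangle^k$ lies in $\mathcal Z_\beta$. Repeating it changes only the component $y=\langle\theta_0,b\rangle$, which starts positive. The increment of $y$ is a continuous positive function of $y$, so $y\to\infty$. Thus $\lambda$ enters the interior of $\mathcal U$ after finitely many steps. By continuity, the same number of steps works for every task in a small ball around this one. Add that ball.

**Stage 1 for $k=2$.** Choose linearly independent vectors $u_1,\dots,u_d\in\operatorname{int}D$, and add a small ball around each task $c\langle u_j,b\rangle^2\in\mathcal Z_\beta$. Pick any task in each ball. If the balls are small, each matrix $M_j=h\nabla^2q$ has norm less than $1$ and a simple, positive largest eigenvalue. The corresponding unit eigenvectors $u_j'$ lie in $\operatorname{int}D$ and are linearly independent.

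Since $b_1\ne0$, some $j$ has $\langle u_j',b_1\rangle\ne0$. By the symmetry $b\mapsto-b$, assume this product is positive. Repeat task $j$, and let $\sigma_t=\sigma(-z_j(\lambda_t))$ and $S_t=\sum_{s\le t}\sigma_s$. Then
$$b_{t+1}=\prod_{s\le t}(I+\sigma_sM_j)\,b_1,\qquad\|a_{t+1}\|\le\|a_1\|+S_t.$$
If $S_t$ were bounded, then $\lambda_t$ would be bounded and $\sigma_t$ would be bounded away from $0$, a contradiction. So $S_t\to\infty$. The $u_j'$-component of $b$ grows exponentially in $S_t$, and the other eigencomponents become exponentially small relative to it. Hence $\lambda_t$ enters $\mathcal U$ after finitely many steps.

**Stage 3.** Let
$$\kappa=\tfrac12\min_iq_i(\theta^*),\qquad V=\{\theta:\ q_i(\theta)>\tfrac32\kappa\text{ for all }i\}.$$
Take the sequence $w$ that Lemma 3 gives for $V$. The set $F_w(D)$ is a compact subset of $V$. Apply Lemma 1 to each task of $w$ in turn. If we start in $\mathcal U$ with $r$ large enough, then $r$ does not decrease, $\|a\|\le r$ is preserved, and the final direction lies in $V$. At the end,
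$$z_i(\lambda)\ge\tfrac32\kappa r^k-O(r^{k-1})\qquad\text{for every }i. \tag{4}$$
By (2), the error is at most $Ce^{-\kappa r^k}$. It is therefore enough to end stage 2 when $r^k\ge C\log\frac1\epsilon$. Stages 1 and 3 have lengths independent of $\epsilon$, so (3) gives both bounds. ∎

### A.5 Proof of Corollary 1

Let $R(\phi)\in\mathcal Z$ be the polynomial $\lambda\mapsto\sum_j\langle\lambda^{(j)},\phi\rangle^j$. The partial derivatives of $\phi\mapsto R(\phi)$ at points of the open unit ball span $\mathcal Z$. Indeed, a linear functional that annihilates them is constant on the values $R(\phi)$, and the constant is zero because $R(0)=0$. Separating degrees in $\phi$, it annihilates every power $\langle\lambda^{(j)},\phi\rangle^j$. These powers span $\mathcal Z$.

Choose a basis among these derivatives and assign its elements to distinct cells. This shows that
$$\Psi(\phi_1,\dots,\phi_H)=\sum_{\tau=1}^H\gamma^\tau R(\phi_\tau)$$
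has a surjective derivative at some interior point. Its image thus has nonempty interior, so the differences of two of its values cover a ball $\{|z|<\beta\}$.

A random task is such a difference, with the sign chosen so that $q(\theta^*)>0$. Ties have probability zero. By continuity of $\Psi$, each ball of Theorem 1 receives a given task with positive probability. A union bound over the finitely many balls completes the proof. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Theorem 2

**Part 1.** Let $x_t=\log(2+\|\lambda_t\|)$. Occupancy measures have mass $1$, so (1) gives $x_{t+1}\le(k-1)x_t+C$. Thus $x_t=O(t)$ if $k=2$, and $x_t=O((k-1)^t)$ if $k\ge3$.

Integrating the gradient bound gives $|R_{\lambda_t}|\le Ce^{kx_t}$. The soft value functions are bounded in absolute value by $(\max|R_{\lambda_t}|+\log|\mathcal A|)/(1-\gamma)$, where $\mathcal A$ is the action set. So every action has probability at least $\exp(-Ce^{kx_t})$.

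Some reachable state has a strictly suboptimal action. Fix a finite path of positive transition probability that ends with this action. The error is the expected discounted sum of the optimal action-value gaps along the learner's trajectory, and all these gaps are nonnegative. The fixed path alone gives
$$\mathrm{err}(\lambda_t)\ge c\exp(-Ce^{kx_t}).$$
Error at most $\epsilon$ therefore requires $kx_t\ge\log\log\frac1\epsilon-C$, and both bounds follow.

**Part 2.** Write $z_i=\langle v_i,a\rangle+q_i(b)$. We have $\|a_t\|\le\|a_1\|+\beta t$. Since $y\,\sigma(-y)\le1$ for all real $y$,
$$\sigma(-z_i)\,q_i(b_t)\le1+|\langle v_i,a_t\rangle|\le Ct.$$
Euler's identity $\langle b,\nabla q_i(b)\rangle=2q_i(b)$ and (2) now give
$$\|b_{t+1}\|^2\le(1+\beta^2)\|b_t\|^2+Ct.$$
Hence $\|b_t\|^2$ and all $z_i(\lambda_t)$ are $O((1+\beta^2)^t)$. By (2), error at most $\epsilon$ requires $z_i\ge\log\frac1\epsilon-C$ for every $i$. ∎

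### B.2 Proof of Proposition 1

By (2), $\sigma(-z_i)\le C\,\mathrm{err}$ for every $i$.

1. Each step has length at most $C\,\mathrm{err}$. Also $\log\mathrm{err}$ is Lipschitz in $\lambda$, because $\log\sigma$ and the $z_i$ are. So $1/\mathrm{err}^+\le e^{C\,\mathrm{err}}/\mathrm{err}\le1/\mathrm{err}+C$.
2. For every $b$, some task has $q_i(b)\le0$. Hence $\min_iz_i(\lambda_t)\le C\|a_t\|=O(t)$.
3. Step $t$ increases $\log(1+\|\lambda\|)$ by at most $C\,\mathrm{err}(\lambda_t)$. Error at most $\epsilon$ requires $(1+\|\lambda\|)^2\ge c\log\frac1\epsilon$. ∎

### B.3 Proof of Theorem 3

**Part 1.** Take $\kappa$ as in Appendix A.4 and $r=\|b\|$. Define
$$L=\sum_ip_ie^{-z_i},\qquad\Phi(r)=\kappa r^2+r^{3/2},\qquad Y=Le^{\Phi(r)}.$$
For a large constant $r_1$, let
$$\mathcal R=\{\lambda:\ r\ge r_1,\ \|a\|\le r,\ Y\le1\}.$$
We show that Agnostic is likely to stay in $\mathcal R$, and that it is slow there.

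In $\mathcal R$ we have $L\le e^{-\kappa r^2}$ and $cL\le\mathrm{err}\le CL$. We also have $q_i(b)\ge\Phi(r)-Cr$ for every $i$. Showing task $i$ increases $r$ by at least $2h\sigma(-z_i)q_i(b)/r$, which exceeds the distance moved by $a$. The learner can therefore leave $\mathcal R$ only through $Y>1$.

Let $\Delta$ be the random step. Since $0\le e^{-y}-\sigma(-y)\le e^{-2y}$,
$$\|\Delta\|=O(rL),\qquad\mathbb E\Delta=-h\nabla L+O(rL^2).$$
Let $\omega$ be minus the derivative of $\log L$ in the direction $(0,b/r)$. For large $r_1$,
$$\omega=\sum_i\frac{p_ie^{-z_i}}{L}\cdot\frac{2q_i(b)}r\ \ge\ 2\kappa r+2\sqrt r-C\ \ge\ \Phi'(r)+1.$$
Within distance $1$ of $\lambda$, the function $\log Y$ has gradient $O(r)$ and Hessian $O(r^2)$. Taylor expansion and $\|\nabla L\|\ge\omega L$ give
$$\frac{\mathbb EY^+}{Y}-1=-h\frac{\|\nabla L\|^2}{L}+h\Phi'(r)\,\omega L+O(r^4L^2)\le-hL\,\omega\big(\omega-\Phi'(r)\big)+O(r^4L^2).$$
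The right side is at most $-hL+O(r^4L^2)$, which is negative for large $r_1$. So $Y$, stopped on leaving $\mathcal R$, is a nonnegative supermartingale. By the maximal inequality, a learner at $\lambda\in\mathcal R$ stays in $\mathcal R$ forever with probability at least $1-Y(\lambda)$.

On this event, each step changes $\log L$ by $O(r^2L)$, and $\kappa r^2\le\log(1/L)$. Hence $1/L$ grows by at most $C\log(1/L)$ per step. Reaching error $\epsilon$ takes at least $c/(\epsilon\log\frac1\epsilon)$ steps.

By (4), some finite curriculum leads from $\lambda_1$ to a point of $\mathcal R$ with $Y\le\frac12$. Agnostic follows it with a positive probability that does not depend on $\epsilon$. Finally, $(0,r\theta^*)$ lies in $\mathcal R$ for large $r$, and its value of $Y$ tends to $0$.

**Part 2.** Take the pure tasks at the centers of the balls of Theorem 1, and let $\kappa=\frac12\min_iq_i(\theta^*)$ over these tasks. Let $P$ be the orthogonal projection onto $(\theta^*)^\perp$. Add the pure task
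$$q_0(x)=\frac{\beta}{4h}\big(\alpha\langle\theta^*,x\rangle^2-\|Px\|^2\big).$$
Choose $\alpha\in(0,1)$ so small that $q_0(x)\ge0$ implies
$$q_i(x)\ge\kappa\|x\|^2\ge10\,q_0(x)\qquad\text{for all }i\ne0.$$
Theorem 1 applies to this environment. Put $y=q_0(b)$, so that $\mathrm{err}\ge c\,\sigma(-y)$. When $y$ exceeds a large constant, three facts hold.

- **(a)** Task $0$ multiplies the $\theta^*$-component of $b$ by $1+\alpha s$ and the rest by $1-s$, where $s=\frac\beta2\sigma(-y)$. So $y/r^2$ does not decrease, and $y$ increases by between $cr^2e^{-y}$ and $Cr^2e^{-y}$. In particular, $e^y$ increases by at least $1$.
- **(b)** Any other task changes $y$ and $r^2$ by $O(r^2e^{-\kappa r^2})$. Since $\kappa r^2\ge10y$, it changes each of $e^y$ and $\log(y/r^2)$ by at most $e^{-6y}$.
- **(c)** BboxTeacher selects task $0$, because $z_i\ge10y$ for all $i\ne0$.

If $e^{y_t}\le t$ for all large $t$, then $\mathrm{err}(\lambda_t)=\Omega(1/t)$ and we are done. Otherwise, pick a large $t_0$ with $e^{y_{t_0}}>t_0$. Let $N_t$ count the presentations of task $0$ in steps $t_0,\dots,t-1$. We claim that
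$$e^{y_t}\ge t_0-1+N_t\ge\sqrt t\qquad\text{for all }t\ge t_0.$$
Assume this holds before time $t$. By (b), the other tasks have reduced $e^y$ by at most $\sum_{s\ge t_0}s^{-3}<1$ in total, so (a) gives the first inequality. For BboxTeacher, (c) gives $t_0-1+N_t=t-1$. For the other curricula, $t_0-1+N_t$ is at least the number of presentations of task $0$ before step $t$. In both cases the second inequality follows.

The claim shows that $y_t\to\infty$ and that the changes in (b) are summable. With (a), this keeps $y/r^2$ bounded away from $0$. Each step therefore eventually increases $e^y$ by at most $Cy$. Hence $e^{y_t}=O(t\log t)$, and $\mathrm{err}(\lambda_t)=\Omega(1/(t\log t))$. ∎
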